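\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumerate,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cM}{\mathcal M}
\newcommand{\cT}{\mathcal T}
\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\newcommand{\cF}{\mathcal F}
\newcommand{\one}{\mathbf 1}
\newcommand{\Leb}{\mathrm{Leb}}
\DeclareMathOperator{\spn}{span}

\title{Dual Attainment in Multi-Asset Martingale Optimal Transport\\ with Index, Basket and Worst-of Smiles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimal model-independent hedges of multi-asset claims are known to exist when the market quotes single-asset options and at most finitely many other prices. We prove that they exist when the market also quotes options of all strikes on finitely many further underlyings, such as indices, baskets, spreads, cross rates and averages. It is enough that one calibrated martingale model has a density, with no condition on its size or support. The payoff need only be Borel, and the numbers of assets and dates are arbitrary. Under a no-free-lunch condition we also allow worst-of smiles, identify the polar sets, and obtain a hedge that is valid on every path. Under a mixing condition the option positions are integrable and their market price equals the robust bound. Some nondegeneracy is necessary: we give a three-asset market, with bounded densities for all its smiles, in which a cubic payoff has no optimal hedge.
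\end{abstract}

\section{Introduction}

Martingale optimal transport (MOT) bounds the price of a derivative by optimizing over all martingale models that reproduce quoted option prices. Its dual problem asks for the best hedge made of those options and of dynamic trading in the assets. Che, Lim and Sun \cite{CLS} proved that the dual problem has a solution for any number of assets and dates, provided that the quoted options are written on one asset at a time and the marginals are irreducible.

Single-asset options say little about dependence, so the resulting bounds are wide. The remedy proposed in \cite{CLS} is to calibrate to correlation-sensitive products as well. Che, Das, Lim and Sun \cite{CDLS} did this for finitely many extra prices. But options on an index, a basket or a cross rate are quoted across strikes, just like single-asset options. Treating them on the same footing means prescribing the whole \emph{law} of each of these underlyings. We call such a law a \emph{smile}.

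This changes the problem. The prescribed laws now overlap, product measures are no longer calibrated, and Strassen's theorem no longer describes the feasible data. The extra multipliers are functions, so finite-dimensional separation does not produce them. This paper proves dual attainment in this setting.

\paragraph{Contributions.} Theorem~\ref{thm:main} gives an optimal hedge for Borel payoffs and any finite family of smiles, under a condition that extends irreducibility. For the usual underlyings this condition holds as soon as one calibrated model has a density. Theorem~\ref{thm:path} is a fundamental theorem of asset pricing for such markets, and gives a hedge that is valid on every path. Theorem~\ref{thm:int} gives integrable option positions and an exact optimality criterion for models. Theorem~\ref{thm:counter} shows that attainment can fail without irreducibility.

\paragraph{Organization.} Section~\ref{sec:form} sets up the problem. Section~\ref{sec:main} states the results and explains the method. Section~\ref{sec:ex} gives examples, and Section~\ref{sec:concl} lists open questions. All proofs are in Section~\ref{sec:proofs}.

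\subsection{Related Literature}

Duality for semicontinuous payoffs, without attainment, is classical \cite{BHP,Zaev,EGLO}. For one asset, duality and attainment for Borel payoffs were proved in \cite{BNT,NST}, and regular optimizers were found in \cite{BLO}. For several assets with single-asset smiles, attainment is due to Lim \cite{Lim} for two dates and to \cite{CLS} for any number of dates.

The closest result to ours is \cite[Theorem 3.9]{CDLS}. It adds finitely many prices, which must lie in the relative interior of the attainable set, and treats payoffs that are semicontinuous or have negligible discontinuities. For static problems with overlapping coordinate marginals, Gladkov, Kolesnikov and Zimin \cite{GKZ} prove attainment when some feasible measure lies between two positive multiples of a product measure. They also show that it can fail otherwise. See \cite{CMS} for attainment under conditional moment constraints. I know of no earlier general attainment theorem for MOT with full smiles on baskets or on path-dependent underlyings.

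Several ideas below come from earlier work. The passage from a closedness property to Borel payoffs through Choquet's theorem follows Kellerer \cite{Kel} and \cite{BNT}. Lemma~\ref{lem:hedge} is a version of the pathwise superhedging theorem of Burzoni, Frittelli and Maggis \cite{BFM}; see also \cite{BN}. Compactness of conditional expectations was used to study additive spaces in $L^2$ by Breiman and Friedman \cite{BF}. Almost sure limits of additive and semi-static payoffs under one fixed measure are studied in \cite{RT,NWZ}, and \cite{ALS} shows that integrability can be lost in such limits. The use of an irrational rotation in transport counterexamples goes back to Ambrosio and Pratelli \cite{AP}.

\subsection{Applications in Quantitative Finance}

Full smiles on several related underlyings arise in three common situations. Dispersion trading uses options on an index and on its constituents. The call-versus-call products mentioned in \cite{CLS} are of this kind, with a two-asset basket as the index. In a currency triangle, options trade on two rates and on their ratio. Finally, worst-of calls and digitals are natural hedges for a worst-of autocallable. They make up most of the instruments used in \cite{CDLS}, and quoting them at all strikes prescribes the law of the worst performer.

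\section{Problem Formulation}\label{sec:form}

\subsection{Market Setting and Smiles}

There are $d$ assets and $N$ dates. Prices lie in an open interval $J$, usually $\R$ or $(0,\infty)$. The path space is $\Omega=J^{Nd}$, with canonical process $X=(X_{t,i})$. We write $[n]=\{1,\dots,n\}$, $\bar x_t=(x_1,\dots,x_t)$ and $\Delta x_t=x_{t+1}-x_t$. Conditioning on $\bar X_0$ means no conditioning.

The \emph{observables} are continuous functions $g_1,\dots,g_m:\Omega\to\R$. Each $g_k$ has a maturity $t_k\in[N]$ and depends only on $\bar x_{t_k}$. Call prices at all strikes determine its law $\mu_k$ \cite{BL}. We assume that every coordinate $x_{t,i}$ is an observable with maturity $t$, and that its law has a finite first moment.

\begin{definition}
The market is \emph{smooth} if each $g_k$ is $C^1$ with $\nabla_{x_{t_k}}g_k\ne0$ everywhere, and any two observables with the same maturity have linearly independent gradients Lebesgue-a.e.
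\end{definition}

\subsection{The Transport Problem}

The set of \emph{calibrated models} is
\[
\cM=\big\{\pi\in\mathcal P(\Omega):\ \E_\pi[X_{t+1}\mid\bar X_t]=X_t\text{ for }t<N,\quad \pi\circ g_k^{-1}=\mu_k\text{ for }k\in[m]\big\}.
\]
We assume that $\cM\neq\emptyset$. A Borel set is \emph{polar} if it is null for every $\pi\in\cM$. The lower price bound of a payoff $c$ is
\[
P(c)=\inf_{\pi\in\cM}\E_\pi[c].
\]
Upper bounds and superhedges are obtained by replacing $c$ with $-c$.

\subsection{Dual Problem and Financial Interpretation}

A \emph{portfolio} $(\phi,h)$ consists of Borel functions $\phi_k:\R\to\R$ for $k\in[m]$, and universally measurable functions $h_t:J^{td}\to\R^d$ for $t<N$. Its payoff is
\[
V=\phi^\oplus+h\cdot X,\qquad \phi^\oplus=\sum_{k=1}^m\phi_k\circ g_k,\qquad h\cdot X=\sum_{t<N}h_t(\bar X_t)\cdot\Delta X_t .
\]
Let $\Psi$ be the class of portfolios with $h$ bounded and $\phi_k\in L^1(\mu_k)$ for all $k$. Such a portfolio costs $\mu(\phi)=\sum_k\int\phi_k\,d\mu_k$, which equals $\E_\pi[V]$ for every $\pi\in\cM$. Optimal hedges need not exist in $\Psi$, even for one asset \cite{BNT}. We therefore use the following notion, which matches \cite[Theorem 3.9]{CDLS}.

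\begin{definition}
A \emph{dual optimizer} for $c$ is a portfolio such that, for every $\pi\in\cM$,
\begin{equation}\label{eq:opt}
V\le c\quad\pi\text{-a.s.},\qquad V\in L^1(\pi),\qquad \E_\pi[V]\ge P(c).
\end{equation}
\end{definition}

Thus one portfolio subhedges $c$ in all calibrated models and is worth at least the robust bound in each of them. Its hedging error satisfies $\E_\pi|c-V|\le\E_\pi[c]-P(c)$. In particular $V=c$ almost surely under every primal minimizer, which is the replication property of \cite{CLS}.

\section{Main Theoretical Results}\label{sec:main}

\subsection{Duality and Irreducibility}

We start from the classical duality, in the form in which it will be used.

\begin{proposition}\label{prop:dual}
The set $\cM$ is convex and weakly compact. For every bounded upper semicontinuous $u$,
\[
\sup_{\pi\in\cM}\E_\pi[u]=\inf\{\mu(\phi):(\phi,h)\in\Psi,\ V\ge u\text{ on }\Omega\}.
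\]
\end{proposition}

For single-asset smiles, irreducibility is defined through potential functions. These cannot detect constraints on dependence, so we use a different formulation.

\begin{definition}\label{def:irr}
Let $Y_1,\dots,Y_r$ be real Borel functions of $\bar x_t$. A probability $\rho$ on $\Omega$ is \emph{diffuse} for them at date $t$ if, under $\rho$,
\begin{enumerate}[(D1)]
\item the conditional law of each $Y_j$ given $\bar X_{t-1}$ is a.s.\ absolutely continuous with respect to the law of $Y_j$;
\item for $i\ne j$, the law of $(Y_i,Y_j)$ is absolutely continuous with respect to the product of its marginals.
\end{enumerate}
The market is \emph{irreducible} if there are $\pi^0\in\cM$ and a probability $\rho\ll\pi^0$ such that $\rho\circ g_k^{-1}$ is equivalent to $\mu_k$ for all $k$, and $\rho$ is diffuse at each date for the observables maturing at that date.
\end{definition}

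The measure $\rho$ need not be a martingale law, and it need not be calibrated.

\begin{proposition}\label{prop:crit}
The market is irreducible in each of the following cases.
\begin{enumerate}[(i)]
\item The only observables are the coordinates, and consecutive marginals of each asset are irreducible in the sense of \cite{BNT,CLS}.
\item The market is smooth, and some calibrated model has a Lebesgue density.
\end{enumerate}
\end{proposition}

\subsection{Main Result: Dual Attainment with Arbitrary Smiles}

Call $c:\Omega\to\R$ \emph{admissible} if it is Borel, $c\le v^\oplus$ for some real Borel functions $v_k\in L^1(\mu_k)$, and $P(c)>-\infty$. Every Borel payoff with $|c|\le v^\oplus$ is admissible.

\begin{theorem}\label{thm:main}
In an irreducible market, every admissible payoff has a dual optimizer.
\end{theorem}

The hypothesis concerns one model, but the conclusion holds for all calibrated models. These include singular models, and models that charge sets which $\pi^0$ does not charge.

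The next theorem gives an inequality on every path. A \emph{box} is a set $\{x\in\Omega:g_k(x)\in A_k\text{ for all }k\}$, where the $A_k$ are Borel sets with $\mu_k(A_k)=1$.

\begin{theorem}\label{thm:path}
Take a smooth market. If $d\ge2$, the worst-of $\min_i x_{t,i}$ may be added to the observables at any of the dates. Suppose that each $\mu_k$ is equivalent to Lebesgue measure on the interval $g_k(\Omega)$. Then the following are equivalent.
\begin{enumerate}[(a)]
\item There is no free lunch: for every compact $K\subset\Omega$ of positive Lebesgue measure,
\[
\inf\{\mu(\phi):(\phi,h)\in\Psi,\ V\ge\one_K\text{ on }\Omega\}>0.
\]
\item There is $\pi^0\in\cM$ with $\Leb\ll\pi^0$ on $\Omega$.
\item Every polar set is disjoint from some box.
\end{enumerate}
If they hold, every admissible payoff $c$ has a dual optimizer with $V\le c$ on a box. After setting $\phi_k=-\infty$ outside $A_k$, we therefore have
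\[
\sum_{k=1}^m\phi_k(g_k(x))+\sum_{t<N}h_t(\bar x_t)\cdot\Delta x_t\le c(x)\qquad\text{for all }x\in\Omega.
\]
\end{theorem}

A quantitative form of irreducibility gives each option position a finite market price.

\begin{theorem}\label{thm:int}
Suppose that some $\pi^0\in\cM$ has the following two properties.
\begin{enumerate}[(M1)]
\item Each pair $(g_k,g_l)$ with $k\neq l$ and $t_k=t_l$, and each pair $(\bar X_{t_k-1},g_k)$, has a square-integrable density with respect to the product of its two marginal laws.
\item There is a constant $\kappa$ such that, almost surely, for all $t<N$ and $b\in\R^d$,
\[
\E_{\pi^0}\big[(b\cdot\Delta X_t)^2\,\big|\,\bar X_t\big]^{1/2}\le\kappa\,\E_{\pi^0}\big[|b\cdot\Delta X_t|\,\big|\,\bar X_t\big].
\]
\end{enumerate}
Then the market is irreducible, and every dual optimizer of an admissible payoff $c$ satisfies
\[
\phi_k\in L^1(\mu_k)\text{ for all }k,\qquad \mu(\phi)=P(c).
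\]
Moreover, $\pi\in\cM$ is a minimizer if and only if $V=c$ holds $\pi$-a.s.
\end{theorem}

Irreducibility cannot be replaced by the existence of a density for each smile.

\begin{theorem}\label{thm:counter}
There is a smooth market with $N=1$, $d=3$ and five linear observables, in which every $\mu_k$ has a bounded density with compact support, and which has the following property. All calibrated models give the same price to $c(x,y,z)=x(y-x)^2$, and under one of them no portfolio equals $c$ almost surely. In particular, $c$ has no dual optimizer.
\end{theorem}

\subsection{Intuitive Explanation and Tame Sequences}

The proof in \cite{CLS} normalizes a maximizing sequence by affine functions and bounds it using product measures. Neither step is available here. For example, $(x+y)^2+(x-y)^2-2x^2-2y^2$ is an option portfolio with zero payoff, so arbitrary multiples of it can be added to a maximizing sequence. On an irregular support there may be infinitely many such relations. We do not try to classify them. We show instead that a sequence can diverge in only countably many independent ways.

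Let $\cC\subset\R^\N$ be the space of convergent sequences. A \emph{tame space} is a space
\[
T=\cC+\spn\{\lambda^1,\lambda^2,\dots\},\qquad\lambda^j\in\R^\N,
\]
where the span consists of finite linear combinations. A sequence $f=(f_n)_n$ of random variables is \emph{tame} if there is a deterministic tame space $T$ with $f\in T$ almost surely.

\begin{proposition}\label{prop:tame}
Let $\pi^0$ be as in Definition~\ref{def:irr}, or as in condition (b) in the setting of Theorem~\ref{thm:path}. Suppose that the payoffs of portfolios $(\phi_n,h_n)$ converge $\pi^0$-a.s.\ to a finite limit. Then $(\phi_{k,n})_n$ is tame under $\mu_k$ for every $k$.
\end{proposition}

The conclusion involves only the smiles, so it holds under all calibrated models at once. We then pass to a subsequence along which every divergent element of $T$ grows faster than $n^2$. Nonnegative portfolios with bounded prices cannot grow that fast under any calibrated model. Hence the divergent parts of the option positions are offset by dynamic trading and can be removed. What remains converges to the required hedge.

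\section{Examples}\label{sec:ex}

\paragraph{Indices, cross rates and path-dependent smiles.} Let $J=(0,\infty)$. Baskets and spreads $w\cdot x_t$ with $w\ne0$, cross rates $x_{t,i}/x_{t,j}$, forward-start returns $x_{t,i}/x_{s,i}$ and running averages are real-analytic, with nonzero gradient in $x_t$. A list of such observables is smooth unless two of them with the same maturity have parallel gradients everywhere. If the quotes can be fitted by any martingale model with a density, Theorem~\ref{thm:main} applies.

\paragraph{Worst-of autocallables.} The autocallable of \cite{CLS} is a bounded Borel payoff on $(0,\infty)^{Nd}$. Suppose that single-asset, basket and worst-of options are quoted at all strikes on each observation date. If the quotes can be fitted by a martingale model with a positive density, Theorem~\ref{thm:path} gives an optimal subhedge and an optimal superhedge, both valid on every path. Any calibrated model with absolutely continuous smiles produces data satisfying the theorem once it is mixed with an arbitrarily small multiple of a nondegenerate Black--Scholes law.

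\paragraph{Integrable hedges.} A Gaussian pair with correlation $r\in(-1,1)$ has a density with respect to the product of its marginals whose squared $L^2$ norm is $1/(1-r^2)$. Hence (M1) holds for a nondegenerate Bachelier model in any smooth market with linear observables. It also holds for a nondegenerate Black--Scholes model in any smooth market whose observables are products of powers of prices. This covers cross rates, forward-start returns and geometric baskets. In both models (M2) follows from the equivalence of norms on a finite-dimensional space. Both conditions persist if the model is replaced by a martingale law lying between two positive multiples of it. In all these markets, Theorems~\ref{thm:path} and~\ref{thm:int} give every admissible payoff a pathwise subhedge whose market price is exactly $P(c)$.

\section{Conclusion and Future Work}\label{sec:concl}

Optimal robust hedges continue to exist when whole smiles of correlation-sensitive and path-dependent underlyings are added to the market. One nondegenerate calibrated model is enough, and some such condition is needed.

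Two questions are left open. First, outside Theorem~\ref{thm:int} we prove $\E_\pi[V]\ge P(c)$ for all $\pi\in\cM$, but not equality. The natural next case is a lognormal model with an arithmetic index, where the index and its constituents have dependent tails. Second, our observables are scalar, so prescribed joint laws of overlapping pairs of assets are not covered.

\section{Proofs of Main Results}\label{sec:proofs}

We use the minimax theorem, standard facts on analytic sets and upper semianalytic functions \cite[Chapter 7]{BS}, and the following published results.
\begin{enumerate}[(F1)]
\item \emph{Kantorovich duality} \cite{Kel}. Take finitely many marginals on Polish spaces and a lower semicontinuous cost with values in $[0,\infty]$. The least transport cost equals the supremum of the integrals of sums of bounded Borel potentials lying below the cost.
\item \emph{Choquet's theorem}, in the functional form used in \cite{Kel,BNT}. Let $\mathcal U$ be the set of bounded nonnegative upper semicontinuous functions on $\Omega$. Let $I:[0,\infty]^\Omega\to[0,\infty]$ be monotone, continuous along increasing sequences, and continuous along decreasing sequences in $\mathcal U$. Then $I(f)=\sup\{I(u):u\in\mathcal U,\ u\le f\}$ for every Borel $f\ge0$.
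\item \emph{Representation of moment sets} \cite{Win}. A probability on $\R^d$ with mean $x$ is a mixture of probabilities that have mean $x$ and at most $d+1$ atoms.
\item \emph{Koml\'os-type lemma} \cite[Lemma A1.1]{DS}. If $V_n\ge0$ is bounded in $L^1$, there are $\tilde V_n\in\operatorname{conv}\{V_n,V_{n+1},\dots\}$ that converge a.s.\ to a finite limit.
\item \emph{Irreducible pairs} \cite[Lemma 3.3]{BNT}. An irreducible pair of laws on $\R$ has a martingale coupling with respect to which their product is absolutely continuous.
\end{enumerate}

\subsection{Classical duality and the criteria for irreducibility}

\begin{proof}[Proof of Proposition~\ref{prop:dual}]
Let $\Pi$ be the set of laws on $\Omega$ under which each $g_k$ has law $\mu_k$. It is convex and weakly compact. For bounded continuous $h$, the map $\pi\mapsto\E_\pi[h\cdot X]$ is continuous on $\Pi$ by uniform integrability. The common zero set of these maps is $\cM$, which is therefore convex and compact. The minimax theorem gives
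\[
\sup_{\cM}\E_\pi[u]=\inf_h\sup_\Pi\E_\pi[u-h\cdot X].
\]
Fix $h$, and choose $C$ so that $C(1+\sum_{t,i}|X_{t,i}|)-u+h\cdot X\ge0$. The map $(g_1,\dots,g_m)$ identifies $\Omega$ with a closed subset of $J^{Nd}\times\R^{m-Nd}$. Extend this nonnegative function by $+\infty$ outside that subset and apply (F1). This gives portfolios in $\Psi$ with $V\ge u$ whose cost is arbitrarily close to $\sup_\Pi\E_\pi[u-h\cdot X]$. The opposite inequality follows by integrating $V\ge u$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:crit}]
(i) For each asset, concatenate the couplings from (F5) into a Markov martingale, and make the assets independent. The resulting $\pi^0\in\cM$ dominates $\rho=\bigotimes_k\mu_k$, which is diffuse.

(ii) In a smooth market \emph{every} probability $\rho\ll\Leb$ is diffuse. Indeed, submersions pull Lebesgue null sets back to null sets. So the conditional laws in (D1) and the joint laws in (D2) have Lebesgue densities. Also, each $g_k$ lies $\rho$-a.s.\ in the set where its own density is positive, and on that set its law is equivalent to Lebesgue measure. This gives (D1) and (D2). Now take $\rho=\pi^0$ to be the given model.
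\end{proof}

\subsection{Trees}

A \emph{tree} is a finitely supported martingale law on $\Omega$. It need not be calibrated. For a tree $\nu$ and any function $f$, write $\nu(f)=\int f\,d\nu$. Then $\nu(h\cdot X)=0$ for every $h$.

We identify a tree with its ordered list of paths and weights, so that trees form a standard Borel space. For $\Gamma\subset\Omega$, let $\cT(\Gamma)$ be the set of trees supported in $\Gamma$, and let $\Gamma^*$ be the union of their supports. Both sets are analytic when $\Gamma$ is.

\begin{lemma}\label{lem:mix}
Every martingale law $\pi$ on $\Omega$ is a mixture $\pi=\int\nu\,\Theta(d\nu)$ of trees. If $\Gamma$ is analytic and $\pi(\Gamma)=1$, then $\Theta(\cT(\Gamma))=1$ and $\pi(\Gamma^*)=1$.
\end{lemma}

\begin{proof}
By (F3) and measurable selection, the transition kernels of $\pi$ have versions $\int_0^1 q_t(\bar x_t,s;\cdot)\,ds$. Here $q_t$ is Borel, and each $q_t(\bar x_t,s;\cdot)$ is a finitely supported law on $J^d$ with mean $x_t$. For fixed $(x_1,s_1,\dots,s_{N-1})$, start at $x_1$ and use the kernel $q_t(\cdot,s_t;\cdot)$ at date $t$. This defines a tree. Integrating over $s_{N-1},\dots,s_1$ and then over the law of $X_1$ returns $\pi$. For the last claim, a Borel $\pi$-null set is null for $\Theta$-almost every tree.
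\end{proof}

\begin{lemma}\label{lem:hedge}
Let $\Gamma$ be analytic, and let $f:\Omega\to\R$ be Borel with $\nu(f)\le0$ for all $\nu\in\cT(\Gamma)$. Then there is a universally measurable strategy $h$ with $h\cdot X\ge f$ on $\Gamma^*$.
\end{lemma}

\begin{proof}
Since $\cT(\Gamma^*)=\cT(\Gamma)$, we may assume that $\Gamma=\Gamma^*$. Let $\Gamma_t=\{\bar x_t:x\in\Gamma\}$. For $\bar x_t\in\Gamma_t$, let $U_t(\bar x_t)$ be the supremum of the expectation of $f$ over finitely supported martingale continuations of $\bar x_t$ in $\Gamma$. Then $U_N=f$ and $U_1\le0$. Some tree in $\cT(\Gamma)$ reaches $\bar x_t$ with positive probability, and its continuation from $\bar x_t$ can be replaced by any other. Hence $U_t$ is finite on $\Gamma_t$.

For $t<N$ and $z\in\R^d$, put
\[
C_t(\bar x_t,z)=\sup\Big\{\sum_j p_jU_{t+1}(\bar x_t,y_j):\ (\bar x_t,y_j)\in\Gamma_{t+1},\ \sum_jp_jy_j=z\Big\},
\]
where the supremum is over finite convex combinations and $\sup\emptyset=-\infty$. This function is concave in $z$, and $U_t(\bar x_t)=C_t(\bar x_t,x_t)$. By backward induction, all these functions are upper semianalytic.

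Because $\Gamma=\Gamma^*$, every successor $y$ of $\bar x_t$ has positive weight in some convex combination of successors that equals $x_t$. So $x_t$ is in the relative interior of the convex hull of the successors, and $C_t(\bar x_t,\cdot)$ has a supergradient at $x_t$. Let $h_t(\bar x_t)$ be the one of least norm, and set $h_t=0$ outside $\Gamma_t$. Then $U_{t+1}\le U_t+h_t\cdot\Delta x_t$ on $\Gamma$. Summing over $t$ gives $f\le h\cdot X$.

The supergradient of least norm is the limit, as $n\to\infty$, of the gradients at $z=x_t$ of the differentiable Moreau envelopes $z\mapsto\sup_y[C_t(\bar x_t,y)-n|y-z|^2]$. These envelopes are upper semianalytic in $(\bar x_t,z)$. Hence $h_t$ is universally measurable.
\end{proof}

\subsection{Tame sequences}

In a tame space we may take the $\lambda^j$ linearly independent modulo $\cC$. Then $\cC\oplus\spn\{\lambda^1,\dots,\lambda^r\}$ is an injective continuous image of a separable Banach space. By the Lusin--Souslin theorem, $T$ is a Borel subset of $\R^\N$ and the coefficients of the $\lambda^j$ are Borel functions on $T$.

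Two properties follow from the definition. A finite linear combination of tame sequences is tame, even with random coefficients, as long as they do not depend on $n$. A sequence that is tame on each of countably many events is tame on their union.

\begin{lemma}\label{lem:key}
Let $Y_1,\dots,Y_M$ be real random variables with laws $\gamma_j$. Suppose that $(Y_i,Y_j)$ has a density $p_{ij}$ with respect to $\gamma_i\otimes\gamma_j$ whenever $i\ne j$. Let $a_1,\dots,a_M$ be real random variables, and let $f_j=(f_{j,n})_n$ be sequences of real Borel functions. If $U=\sum_ja_jf_j(Y_j)$ is tame, then each $a_jf_j(Y_j)$ is tame.
\end{lemma}

\begin{proof}
By exhaustion, it suffices to show that every event $B$ of positive probability contains an event of positive probability on which the conclusion holds.

\emph{Step 1: localization.} Shrink $B$, keeping its probability positive, so that the following hold on $B$ for some constant $C$.
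\begin{itemize}
\item Each $a_j$ either vanishes identically or satisfies $1/C\le|a_j|\le C$. We discard the terms that vanish.
\item $p_{ij}(Y_i,Y_j)\le C$ for all $i\ne j$.
\item $U_n=U'_n+b\cdot\lambda_n$, where $\lambda_n\in\R^r$ is deterministic, $b$ is a random vector with $|b|\le C$, and $U'_n$ converges uniformly. This uses tameness and Egorov's theorem.
\item Each $f_{j,n}(Y_j)$ is bounded, with a bound that may depend on $n$. For this, remove events whose probabilities have a small sum.
\end{itemize}

\emph{Step 2: pruning.} Fix $0<\delta<\PP(B)/M$, and run through the indices $j$ cyclically, infinitely often. At each step, with $B$ the current event, let $Z=\{y:0<\PP(B\mid Y_j=y)<\delta\}$ and remove $\{Y_j\in Z\}$ from $B$. This removes probability at most $\delta\gamma_j(Z)$. Afterwards $\PP(B\mid Y_j=\cdot)$ vanishes on $Z$. So the sets $Z$ belonging to the same $j$ are essentially disjoint, and the total loss is at most $M\delta$.

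The limiting event, again called $B$, has positive probability. By monotone convergence, $\PP(B\mid Y_j)\in\{0\}\cup[\delta,1]$ a.s.\ for every $j$. Let $A_j=\{y:\PP(B\mid Y_j=y)\ge\delta\}$. Then $Y_j\in A_j$ a.s.\ on $B$, and each $f_{j,n}$ is essentially bounded on $A_j$.

\emph{Step 3: a Fredholm operator.} On $H=\bigoplus_jL^2(A_j,\gamma_j)\oplus\R^r$, define the bounded operator
\[
L:H\to L^2(\PP),\qquad L(u,\beta)=\one_B\Big(\sum_ja_ju_j(Y_j)-b\cdot\beta\Big).
\]
The $(i,i)$ block of $L^*L$ is multiplication by $D_i(y)=\E[a_i^2\one_B\mid Y_i=y]$, and $D_i\ge\delta/C^2$ on $A_i$. For $i\neq j$, the $(i,j)$ block is the integral operator $K_{ij}$ with kernel
\[
\E[a_ia_j\one_B\mid Y_i=y,\ Y_j=y']\,p_{ij}(y,y').
\]
This kernel is bounded by $C^3$. Hence $K_{ij}$ is compact on $L^2$ and bounded from $L^2$ to $L^\infty$. The blocks involving $\R^r$ have finite rank. So $L^*L$ is a compact perturbation of an invertible operator. It follows that $\ker L$ is finite-dimensional and that $L$ is bounded below on $(\ker L)^\perp$.

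Let $(u_n,\beta_n)$ be the projection of $((f_{j,n})_j,\lambda_n)$ onto $(\ker L)^\perp$. Since $L(u_n,\beta_n)=\one_BU'_n$ converges, $(u_n,\beta_n)$ converges in $H$. Multiply this identity by $a_i$ and condition on $Y_i$ to get
\[
D_iu_{i,n}=\E\big[a_i\one_B(U'_n+b\cdot\beta_n)\,\big|\,Y_i=\cdot\,\big]-\sum_{j\ne i}K_{ij}u_{j,n}.
\]
The right side converges in $L^\infty$, so $u_{i,n}$ converges a.e.\ on $A_i$.

Finally, expand the component of $((f_{j,n})_j,\lambda_n)$ in $\ker L$ in a fixed basis. Its coordinates form finitely many deterministic sequences. For a.e.\ $y\in A_i$, the sequence $(f_{i,n}(y)-u_{i,n}(y))_n$ lies in their span. Thus $f_i(Y_i)$ is tame on $B$.
\end{proof}

The next lemma removes the dynamic part of a portfolio.

\begin{lemma}\label{lem:date}
Let $\rho$ be diffuse for $Y_1,\dots,Y_r$ at date $t$. Suppose that, for some Borel functions $\alpha_n$, $b_n$ and $f_{j,n}$, the sequence
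\[
W_n=\alpha_n(\bar X_{t-1})+b_n(\bar X_{t-1})\cdot X_t+\sum_jf_{j,n}(Y_j)
\]
is tame under $\rho$. Then each $f_j(Y_j)$ is tame under $\rho$.
\end{lemma}

\begin{proof}
Sample $\bar X_{t-1}$ under $\rho$, and then $d+2$ conditionally independent copies $X^0,\dots,X^{d+1}$ of $X_t$. Let $Y_j^\ell$ and $W^\ell$ be the corresponding copies of $Y_j$ and $W$. Let $E$ be the event that $X^0$ lies in the affine hull of $X^1,\dots,X^{d+1}$. Choose measurable weights $w^\ell$ with
\[
w^0=\one_E,\qquad\sum_\ell w^\ell=0,\qquad\sum_\ell w^\ell X^\ell=0,
\]
taking them all zero outside $E$. Then $\sum_{\ell,j}w^\ell f_j(Y_j^\ell)=\sum_\ell w^\ell W^\ell$ is tame.

Any two of the variables $Y_j^\ell$ have a density with respect to the product of their laws. For equal $\ell$ this is (D2). For different $\ell$ it follows from conditional independence and (D1). By Lemma~\ref{lem:key}, there is a tame space $T$ with $f_j(Y^0_j)\in T$ a.s.\ on $E$.

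Given $\bar X_{t-1}$, the points $X^1,\dots,X^{d+1}$ span the affine hull of the support of their law with positive probability. The point $X^0$ lies in that support a.s. Hence $\PP(E\mid\bar X_{t-1},X^0)>0$ a.s. Since $f_j(Y_j^0)$ is a function of $(\bar X_{t-1},X^0)$, it belongs to $T$ a.s.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tame}]
Replace the $h_n$ by Borel versions under $\pi^0$, and put
\begin{equation}\label{eq:Vt}
V_{t,n}=\sum_{k:\,t_k\le t}\phi_{k,n}(g_k)+\sum_{s<t}h_{s,n}\cdot\Delta X_s .
\end{equation}
We drop the index $n$ to denote the whole sequence. By assumption, $V_N$ is tame under $\pi^0$. We argue by backward induction, so suppose that $V_t$ is tame under $\pi^0$.

\emph{The positions of maturity $t$ are tame.} Suppose first that the market is irreducible. Lemma~\ref{lem:date} shows that $\phi_k(g_k)$ is tame under $\rho$ whenever $t_k=t$. Since $\rho\circ g_k^{-1}$ is equivalent to $\mu_k$, the sequence $\phi_k$ is tame under $\mu_k$. In the setting of Theorem~\ref{thm:path}, the same argument works with any $\rho$ equivalent to $\Leb$, provided that no worst-of matures at $t$.

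Suppose now that a worst-of matures at $t$. Denote its positions by $\psi$, and those of the coordinates by $\phi_{t,i}$. Let $O_i$ be the open set where $x_{t,i}<x_{t,j}$ for all $j\ne i$, and let $\rho_i$ be a probability equivalent to $\Leb$ on $O_i$. Then $\rho_i\ll\pi^0$. By the proof of Proposition~\ref{prop:crit}, $\rho_i$ is diffuse for the smooth observables. On $O_i$ the worst-of equals $x_{t,i}$. So Lemma~\ref{lem:date} shows that $(\psi+\phi_{t,i})(X_{t,i})$ and all the other terms $\phi_k(g_k)$ of maturity $t$ are tame under $\rho_i$.

The sets $O_i$ cover $\Omega$ up to a Lebesgue null set. This settles the smooth observables that are not coordinates. Under $\rho_i$, every coordinate has a law equivalent to $\Leb$ on $J$. Hence $\psi+\phi_{t,i}$, and $\phi_{t,j}$ for $j\neq i$, are tame on $J$. As $i$ is arbitrary and $d\ge2$, all the $\phi_{t,j}$ are tame, and then so is $\psi$.

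\emph{The sequence $V_{t-1}$ is tame.} Let $t\ge2$. Since $\pi^0$ is calibrated, the terms $\phi_k(g_k)$ with $t_k=t$ are tame under $\pi^0$. Subtracting them from $V_t$ gives a tame space $T$ with $V_{t-1}+h_{t-1}\cdot\Delta X_{t-1}\in T$ $\pi^0$-a.s. For almost every history, the set
\[
\{y\in\R^d:\ V_{t-1}+h_{t-1}\cdot(y-x_{t-1})\in T\}
\]
is an affine subspace that carries the conditional law of $X_t$. It therefore contains the conditional mean $x_{t-1}$. Thus $V_{t-1}\in T$ a.s.
\end{proof}

\begin{lemma}\label{lem:sub}
For every tame space $T$ there are $n_1<n_2<\cdots$ with the following property. If $u\in T$ and $u_{n_i}=O(i^2)$, then $(u_{n_i})_i$ converges.
\end{lemma}

\begin{proof}
Let $(\lambda_n)$ be a sequence in a finite-dimensional Euclidean space. We claim that there are a subsequence and numbers $r_n\to\infty$ such that, along this subsequence and for every vector $\ell$, either $\ell\cdot\lambda_n$ converges or $\liminf|\ell\cdot\lambda_n|/r_n>0$.

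This is clear if $(\lambda_n)$ has a convergent subsequence. Otherwise we may assume that $|\lambda_n|\to\infty$ and $\lambda_n/|\lambda_n|\to e$. If $\ell\cdot e\ne0$, then $|\ell\cdot\lambda_n|/|\lambda_n|$ has a positive limit. For $\ell\perp e$, apply induction on the dimension to the projection of $\lambda_n$ onto $e^\perp$, obtaining numbers $r'_n$. Then $r_n=\min(|\lambda_n|,r'_n)$ proves the claim.

Apply the claim to $(\lambda^1_n,\dots,\lambda^q_n)$ for $q=1,2,\dots$, and take a diagonal subsequence. Let $r^q_n$ be the corresponding numbers. From this subsequence choose $n_i$ so that $r^q_{n_i}\ge i^3$ for all $q\le i$.
\end{proof}

\subsection{From almost every path to every path}

\begin{lemma}\label{lem:box}
In the setting of Theorem~\ref{thm:path}, the following hold.
\begin{enumerate}[(i)]
\item Every box $R$ satisfies $R^*=R$.
\item Let $e=(e_k)$ be real Borel functions. Suppose that $\nu(e^\oplus)=0$ for all trees supported in some set $\Gamma'$ of full Lebesgue measure. Then there is a box $R$ with $\nu(e^\oplus)=0$ for all $\nu\in\cT(R)$.
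\end{enumerate}
\end{lemma}

\begin{proof}
Smooth observables and worst-ofs have the following two properties.
\begin{enumerate}[(P1)]
\item For each fixed $\bar x_{t_k-1}$, the map $x_{t_k}\mapsto g_k$ pulls Lebesgue null sets back to null sets.
\item Fix $x\in\Omega$, and let $x'$ be uniform on the cube of radius $r$ around $x$. There is $C$ such that, for all small $r$, we have $|g_k(x')-g_k(x)|\le Cr$ and $g_k(x')$ has a density bounded by $C/r$.
\end{enumerate}
For a smooth observable, these follow by integrating first in a coordinate with nonzero partial derivative. For a worst-of, they follow because it always equals one of $d$ coordinates.

The \emph{nodes} of a tree are the histories that it charges. Call a tree \emph{spanning} if the successors of each nonterminal node affinely span $\R^d$.

(i) We show more: every finite nonempty $F\subset R$ lies in the support of a spanning tree in $\cT(R)$. Start with the histories of the paths in $F$, and work forward in time. By (P1), at each node $\bar x_t$ almost every $y\in J^d$ satisfies $g_k(\bar x_t,y)\in A_k$ for all $k$ with $t_k=t+1$. Add $d+1$ such successors whose convex hull contains $x_t$ in its interior. Then $x_t$ is a strictly positive convex combination of all the successors. These weights, with any positive weights at the first date, define the tree.

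(ii) A Borel function on $\R$ is approximately continuous at almost every point. Let $A_k$ be a Borel set of full Lebesgue measure consisting of such points for $e_k$, and let $R$ be the corresponding box.

First let $\nu\in\cT(R)$ be spanning. Perturb the last entry of each node, independently and uniformly in a cube of radius $r$. At each nonterminal node, the linear system that the transition probabilities must solve has full row rank. So for small $r$ it has a positive solution, which tends to the original one uniformly as $r\to0$. This gives random trees $\nu_r$. Each path of $\nu_r$ is uniform on a cube around the corresponding path of $\nu$, and so lies in $\Gamma'$ a.s. By (P2) and approximate continuity,
\[
0=\nu_r(e^\oplus)\longrightarrow\nu(e^\oplus)\qquad\text{in probability.}
\]
For a general $\nu\in\cT(R)$, take a spanning $\bar\nu\in\cT(R)$ whose support contains that of $\nu$. Both $\bar\nu$ and $(\nu+\bar\nu)/2$ are spanning, so $\nu(e^\oplus)=0$.
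\end{proof}

\subsection{Closedness and dual attainment}

We treat two cases together.
\begin{itemize}
\item \emph{Case 1.} The market is irreducible, and $\cG$ is the family of analytic sets of full measure under every $\pi\in\cM$.
\item \emph{Case 2.} We are in the setting of Theorem~\ref{thm:path}, condition (b) holds, and $\cG$ is the family of boxes.
\end{itemize}
In both cases, $\cG$ contains $\Omega$ and is closed under countable intersections.

Let $f:\Omega\to[0,\infty]$ be any function. Say that $\phi=(\phi_k)$ \emph{covers} $f$ if there is $\Gamma\in\cG$ such that
\[
\nu(\phi^\oplus)\ge\nu(f)\qquad\text{for all }\nu\in\cT(\Gamma).
\]
In that case Lemma~\ref{lem:hedge}, applied to $-\phi^\oplus$, gives $h$ with $V=\phi^\oplus+h\cdot X\ge0$ on $\Gamma^*$. For $\pi\in\cM$ and $\Theta$ as in Lemma~\ref{lem:mix}, we then have
\begin{equation}\label{eq:price}
\E_\pi[V]=\int\nu(\phi^\oplus)\,\Theta(d\nu)\in[0,\infty].
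\end{equation}
The left side does not involve $\Theta$, and the right side does not involve $h$ or $\Gamma$. So this number depends only on $\pi$ and $\phi$. Let $p(\phi)$ be its supremum over $\pi\in\cM$, and put
\[
I(f)=\inf\{p(\phi):\phi\text{ covers }f\},\qquad\inf\emptyset=\infty.
\]

\begin{proposition}\label{prop:closed}
Let $0\le f_n\uparrow f$, and suppose that $s=\sup_nI(f_n)<\infty$. Then some $\phi$ covers $f$ and satisfies $p(\phi)\le s$.
\end{proposition}

\begin{proof}
\emph{Step 1: the candidate.} Choose $\phi_n$ covering $f_n$ on a common set $\Gamma\in\cG$, with $p(\phi_n)\le s+1/n$. These properties persist when $\phi_n$ is replaced by a convex combination of $\phi_n,\phi_{n+1},\dots$. By (F4), we may therefore assume that the associated payoffs $V_n\ge0$ converge $\pi^0$-a.s.

Proposition~\ref{prop:tame} gives a tame space $T$ and Borel sets $A_k$ with $\mu_k(A_k)=1$, such that $(\phi_{k,n}(y))_n\in T$ for all $y\in A_k$. Intersect $\Gamma$ with the corresponding box. Pass to the subsequence from Lemma~\ref{lem:sub}, and replace $T$ by its image. Now every element of $T$ that is $O(n^2)$ converges.

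Write $T=\cC\oplus\spn\{\lambda^j\}$, with the $\lambda^j$ independent modulo $\cC$. For $y\in A_k$, decompose
\[
\phi_{k,n}(y)=\psi_{k,n}(y)+\sum_j\lambda^j_n\,e_{j,k}(y).
\]
Here the sum is finite for each $y$, and $\psi_{k,n}(y)$ converges to a limit $\phi_k(y)$. Set all these functions to zero outside $A_k$. They are Borel.

\emph{Step 2: good trees.} For $\nu\in\cT(\Gamma)$, the sequence
\[
\nu(\phi_n^\oplus)=\nu(\psi_n^\oplus)+\sum_j\lambda_n^j\,\nu(e_j^\oplus)
\]
is nonnegative and belongs to $T$. Hence the following three conditions are equivalent:
\begin{equation}\label{eq:good}
\nu(\phi_n^\oplus)=O(n^2);\qquad \nu(e_j^\oplus)=0\text{ for all }j;\qquad\nu(\phi_n^\oplus)\to\nu(\phi^\oplus).
\end{equation}
Call $\nu\in\cT(\Gamma)$ \emph{good} if they hold. Let $\Gamma'\subset\Gamma$ be the union of the supports of the good trees. This set is analytic.

Let $\pi\in\cM$ have mixing measure $\Theta$. By \eqref{eq:price},
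\[
\int\sum_nn^{-2}\nu(\phi_n^\oplus)\,\Theta(d\nu)\le(s+1)\sum_nn^{-2}<\infty.
\]
So $\Theta$-almost every tree is good, and $\pi(\Gamma')=1$.

Next, \emph{every} $\nu\in\cT(\Gamma')$ is good. Indeed, finitely many good trees cover its support, and their average $\bar\nu$ is good. The martingale condition is linear in the measure. So for small $\varepsilon>0$ we can write $\bar\nu=\varepsilon\nu+(1-\varepsilon)\nu'$ with $\nu'\in\cT(\Gamma)$. Therefore
\[
0\le\varepsilon\,\nu(\phi_n^\oplus)\le\bar\nu(\phi_n^\oplus)=O(n^2).
\]

\emph{Step 3: conclusion.} In Case 1, put $\Gamma''=\Gamma'$, which belongs to $\cG$. In Case 2, $\Gamma'$ has full Lebesgue measure because $\pi^0(\Gamma')=1$. Apply Lemma~\ref{lem:box}(ii) to each $e_j$, and let $\Gamma''\in\cG$ be the intersection of $\Gamma$ with the resulting boxes.

In both cases, every $\nu\in\cT(\Gamma'')$ is good. By \eqref{eq:good},
\[
\nu(\phi^\oplus)=\lim_n\nu(\phi_n^\oplus)\ge\lim_n\nu(f_n)=\nu(f).
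\]
So $\phi$ covers $f$. Fatou's lemma on the right side of \eqref{eq:price} gives $p(\phi)\le s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, and of attainment in Theorem~\ref{thm:path} under (b)]
For Borel $f\ge0$, put $S(f)=\sup_{\pi\in\cM}\E_\pi[f]$. Then $S(f)\le I(f)$ by \eqref{eq:price}. Proposition~\ref{prop:dual} gives the reverse inequality on $\mathcal U$, so $I=S$ there. Since $\cM$ is compact, $S$ is continuous along decreasing sequences in $\mathcal U$. The functional $I$ is monotone, and by Proposition~\ref{prop:closed} it is continuous along increasing sequences. Hence (F2) gives, for every Borel $f\ge0$,
\[
I(f)=\sup\{S(u):u\in\mathcal U,\ u\le f\}\le S(f).
\]
Thus $I(f)=S(f)$. Proposition~\ref{prop:closed} with $f_n=f$ shows that the infimum $I(f)$ is attained when it is finite.

Let $c$ be admissible, and put $f=v^\oplus-c\ge0$. Then $S(f)=\mu(v)-P(c)<\infty$. Choose $\phi$ covering $f$ on some $\Gamma\in\cG$, with $p(\phi)=S(f)$. Lemma~\ref{lem:hedge}, applied to $f-\phi^\oplus$, gives $h$ with $\phi^\oplus+h\cdot X\ge f$ on $\Gamma^*$. For every $\pi\in\cM$ we have $\pi(\Gamma^*)=1$ by Lemma~\ref{lem:mix}, and $\E_\pi[\phi^\oplus+h\cdot X]\le S(f)$ by \eqref{eq:price}. So the portfolio $(v-\phi,-h)$ satisfies \eqref{eq:opt}. In Case 2, $\Gamma^*=\Gamma$ is a box by Lemma~\ref{lem:box}(i).
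\end{proof}

\begin{proof}[Proof of the equivalences in Theorem~\ref{thm:path}]
By Proposition~\ref{prop:dual}, condition (a) says that no compact set of positive Lebesgue measure is polar.

(a)$\Rightarrow$(b). We use the minimax argument of Rainwater \cite{Rain}. Fix a probability $\rho$ equivalent to $\Leb$. For $\pi\in\cM$, let $A(\pi)$ be the set where the absolutely continuous part of $\pi$ has positive density. Since $\cM$ is closed under countable mixtures, some $\pi^0\in\cM$ maximizes $\rho(A(\pi))$. Let $\rho'$ be the restriction of $\rho$ to the complement of $A(\pi^0)$. By maximality, $\rho'$ is singular to every $\pi\in\cM$. Hence
\[
\sup_{\pi\in\cM}\ \inf_{u\in C(\Omega;[0,1])}\Big(\int u\,d\pi+\int(1-u)\,d\rho'\Big)=0.
\]
By the minimax theorem there are $u_n$ for which the bracket is at most $2^{-n}$ for all $\pi\in\cM$. The set $\{u_n\to1\}$ is then polar and carries $\rho'$. By (a) and inner regularity it is Lebesgue null. So $\rho'=0$, which gives (b).

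(b)$\Rightarrow$(c). Let $B$ be polar, so that $S(\one_B)=0$. By the preceding proof, some $\phi$ with $p(\phi)=0$ covers $\one_B$ on a box $R$. The associated payoff $V\ge0$ vanishes $\pi^0$-a.s., hence Lebesgue-a.e. Every tree supported in $\{V=0\}$ has $\nu(\phi^\oplus)=0$. Lemma~\ref{lem:box}(ii) gives a box $R'\subset R$ such that $\nu(B)\le\nu(\phi^\oplus)=0$ for all $\nu\in\cT(R')$. By Lemma~\ref{lem:box}(i), $B\cap R'=\emptyset$.

(c)$\Rightarrow$(a). By (P1), every box has full Lebesgue measure.
\end{proof}

\subsection{Integrability}

\begin{proof}[Proof of Theorem~\ref{thm:int}]
Condition (M1) gives irreducibility with $\rho=\pi^0$. We now work under $\pi^0$ and show that any portfolio with $V\in L^1$ has integrable option positions. Define $V_t$ as in \eqref{eq:Vt}. We argue by backward induction, so suppose that $V_t\in L^1$. Write
\[
V_t=W+\sum_{k\in K}Z_k,\qquad K=\{k:t_k=t\},\quad Z_k=\phi_k(g_k),\quad W=V_{t-1}+h_{t-1}\cdot\Delta X_{t-1},
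\]
with $W=0$ if $t=1$. Let $\cF=\sigma(\bar X_{t-1})$ and $\sigma=\E[W^2\mid\cF]^{1/2}$.

The martingale property gives $|V_{t-1}|\le\E[|W|\mid\cF]$. Together with (M2), this yields $\sigma\le(1+2\kappa)\E[|W|\mid\cF]<\infty$. By the Paley--Zygmund inequality,
\[
\PP(|W|\ge\theta\sigma\mid\cF)\ge\theta^2,\qquad\theta=1/(2+4\kappa).
\]
Fix $\Lambda>0$ and put $[Z]=\E[|Z|\wedge\Lambda]=\int_0^\Lambda\PP(|Z|>\lambda)\,d\lambda$. This quantity is subadditive, and $[aZ]\le a[Z]$ for $a\ge1$. With $u=\sum_{k\in K}[Z_k]$, we obtain
\begin{equation}\label{eq:sigma}
\theta^3[\sigma]\le[W]\le\E|V_t|+u.
\end{equation}

Let $q=|K|+1$ and $\eta\in(0,1)$. If $|Z_k|>\lambda$, then one of $V_t$, $W$ and the other $Z_l$ exceeds $\lambda/q$ in absolute value. So
\begin{align*}
\PP(|Z_k|>\lambda)\le{}&\PP(q|V_t|>\lambda)+\sum_{l\in K\setminus\{k\}}\PP(|Z_k|>\lambda,\ q|Z_l|>\lambda)\\
&+\PP(|Z_k|>\lambda,\ \sigma>\eta\lambda)+\PP(q|W|>\lambda,\ \sigma\le\eta\lambda).
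\end{align*}
The last term is at most $q^2\lambda^{-2}\E[\sigma^2\one_{\{\sigma\le\eta\lambda\}}]$. Its integral over $(0,\Lambda)$ is at most $q^2\eta[\sigma]$.

Each middle term has the form $\PP(A\cap B)$, where $A=\{|Z_k|>\lambda\}$ and $B$ is determined by $g_l$ or by $\bar X_{t-1}$. Let $p$ be the corresponding density from (M1). The Cauchy--Schwarz inequality under the product measure gives
\[
\PP(A\cap B)\le\|p\one_A\|_2\sqrt{\PP(A)\PP(B)},
\]
and $\|p\one_A\|_2\to0$ as $\lambda\to\infty$. So for each $\varepsilon>0$ there is $\lambda_0$ such that $\PP(A\cap B)\le\varepsilon(\PP(A)+\PP(B))$ for $\lambda\ge\lambda_0$.

Integrating over $(0,\Lambda)$ and summing over $k$ gives
\[
u\le q\lambda_0+q^2\,\E|V_t|+3q^2\varepsilon\,u+\big(q\varepsilon/\eta+q^3\eta\big)[\sigma].
\]
Insert \eqref{eq:sigma}. Choose first $\eta$ and then $\varepsilon$ so small that the total coefficient of $u$ on the right is at most $1/2$. Since $u$ is finite, this bounds $u$ independently of $\Lambda$. Hence $Z_k\in L^1$ for all $k\in K$. It follows that $W\in L^1$ and $V_{t-1}\in L^1$, which completes the induction.

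Now let $(\phi,h)$ be a dual optimizer, and let $\pi\in\cM$. Then $h\cdot X=V-\phi^\oplus$ is $\pi$-integrable. It has mean zero on every tree, so it has mean zero under $\pi$ by Lemma~\ref{lem:mix}. Therefore
\[
P(c)\le\E_\pi[V]=\mu(\phi)\le\E_\pi[c].
\]
Taking the infimum over $\pi$ gives $\mu(\phi)=P(c)$. Then $\E_\pi[c-V]=\E_\pi[c]-P(c)$, which proves the last claim.
\end{proof}

\subsection{The counterexample}

\begin{proof}[Proof of Theorem~\ref{thm:counter}]
Take $J=\R$, fix an irrational $\alpha\in(0,1)$, and let $\tau(x)=x+\alpha\bmod1$. Let $X$ be uniform on $[0,1)$. Let $Y$ be $X$ or $\tau(X)$, according to an independent fair coin. Then $D=Y-X$ takes the three values $\alpha-1$, $0$ and $\alpha$. Let $\delta:(0,1)\to\R$ be its quantile function. Given $(X,Y)$, let $Z$ be uniform on the interval $\delta^{-1}(D)$. Then $Z$ is uniform on $(0,1)$ and $D=\delta(Z)$.

Let $\pi^0$ be the law of $(X,Y,Z)$. The observables are
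\[
x,\qquad y,\qquad z,\qquad w=y-x+z,\qquad w+z,
\]
with their laws under $\pi^0$. The last two equal $Z+\delta(Z)$ and $2Z+\delta(Z)$ under $\pi^0$. So all five laws have bounded densities with compact support.

\emph{The price is unique.} Under $\pi^0$, $w$ is an increasing function of $z$. This coupling is the only maximizer of $\E[wz]$ given the two marginals. The laws of $z$, $w$ and $w+z$ determine $\E[wz]$. So every $\pi\in\cM$ uses this coupling, that is, $Y-X=\delta(Z)$ $\pi$-a.s.

It follows that $Y\in\{X,\tau(X)\}$ a.s.\ and $\pi(Y=X)=1/2$. Let $a(x)=\pi(Y=X\mid X=x)$. Since $Y$ is uniform, $a(y)+1-a(\tau^{-1}y)=1$ for a.e.\ $y$. By ergodicity of $\tau$, we get $a=1/2$. Thus $(X,Y)$ has the same law under all calibrated models, and each of them is a minimizer for $c$.

\emph{There is no hedge.} Suppose that a portfolio equals $c$ $\pi^0$-a.s. The last three observables are a.s.\ functions of $Z$. So for some Borel function $f$,
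\[
\phi_1(X)+\phi_2(Y)+f(Z)=X(Y-X)^2\qquad\pi^0\text{-a.s.}
\]
Given $D$, the variable $Z$ is independent of $(X,Y)$. Hence $f(Z)$ is a.s.\ a function of $D$. The case $D=0$ shows that $\phi_1+\phi_2$ is a.e.\ constant on $[0,1)$. The other two cases then give
\[
\phi_2\circ\tau-\phi_2=F\quad\text{a.e.},
\]
where $F$ is affine with slope $\alpha^2$ on $[0,1-\alpha)$, and affine with slope $(1-\alpha)^2$ on $[1-\alpha,1)$.

Let $\beta>0$ be the smaller slope. The sum $F_n=\sum_{j=0}^{n-1}F\circ\tau^j$ is affine on each of $n+1$ intervals partitioning $[0,1)$, with slope at least $n\beta$. Therefore
\[
\Leb\{|F_n|<\beta/8\}\le(n+1)\,\frac{\beta/4}{n\beta}\le\frac12\qquad\text{for all }n\ge1.
\]
On the other hand, $F_n=\phi_2\circ\tau^n-\phi_2$ a.e. This tends to zero in measure along any sequence with $n\alpha\to0$ modulo $1$, because translation is continuous in measure. This is a contradiction.
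\end{proof}

\end{document}
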